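# On the accuracy and sparsity of coarse grid corrections for the matrix exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of coarse grid correction for the matrix exponential and the $\varphi$ function is limited by the defect $\|Q\tilde A-AQ\|$, where $A$ and $\tilde A$ are the fine and coarse matrices and $Q$ is the prolongation. We study how small the defect can be if the coarse problem has to remain smaller than the fine one. We consider symmetric $(2d+1)$-point elliptic matrices on a $d$-dimensional grid and bounded symmetric coarse matrices. The prolongation has norm at most one, has columns of support radius $r$, and retains a fixed, sufficiently low part of the spectrum.

If only the number of unknowns must be reduced, the best worst-case defect decays exponentially in $r$. If the number of nonzero entries must be reduced as well, the decay remains exponential for $d=1$ but is only algebraic for $d\ge2$. Indeed, for $d\ge2$, every $\nu<1$ and all fine enough grids, there are matrices close to the Laplacian for which a defect below a certain power of the mesh size requires more than $\nu$ times as many entries in $\tilde A$ as in $A$. This holds even if $r$ is a small fixed fraction of the domain size.

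## 1. Introduction

This paper is concerned with the accuracy that can be reached when part of the work of applying the matrix exponential or the $\varphi$ function is moved to a coarser grid. In the coarse grid correction (CGC) method of Botchev [1], the smooth part of the input is propagated with a coarse matrix $\tilde A$ and brought back by a prolongation $Q$. However accurately the subproblems are solved, an error remains. It is bounded in [1] in terms of
$$
\|Q\tilde A-AQ\|,
$$
which we call the *defect*. In [1] standard choices of $Q$ and $\tilde A$ are used, and milder coarsening is suggested as a possible way to reduce the error.

We keep the degree of coarsening fixed instead, and allow $Q$ and $\tilde A$ to be tailored to $A$. Can the defect then be made negligible while the coarse problem stays cheaper than the fine one? Some locality must be required, since eigenvectors of $A$ give zero defect with a diagonal $\tilde A$. We therefore restrict the support radius $r$ of the columns of $Q$.

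The answer depends on the dimension and on how cost is measured. Let $A$ be a symmetric nearest-neighbor elliptic matrix, let $\tilde A$ be symmetric and bounded, and let $Q$ be a contraction that retains a fixed, sufficiently low spectral interval. Section 2 makes these conditions precise. The best defect that can be guaranteed for all such $A$ and all mesh sizes behaves as follows (Corollary 4.4).

| Reduction by a fixed factor in | $d=1$ | $d\ge2$ |
|---|---|---|
| unknowns | $e^{-\Theta(r)}$ | $e^{-\Theta(r)}$ |
| unknowns and nonzero entries | $e^{-\Theta(r)}$ | $r^{-\Theta(1)}$ |

Our main result is the lower bound in the last entry, Proposition 4.1. For $d\ge2$ and certain matrices close to the Laplacian, a defect below a high power of the mesh size does not allow even one percent of the entries to be saved. Up to this arbitrarily small margin, the trivial choice $\tilde A=A$ is optimal for them. The reason is that in several dimensions a smooth wave can be scattered into a continuum of directions at the same frequency. The scattering amplitudes determine nearly all the coefficients of $A$, and the coarse matrix has to reproduce these amplitudes.

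Defects of this type have been minimized numerically over sparse coarse matrices by Liu, Jacobson and Ovsjanikov [7]. Approximation of low eigenspaces by graph coarsening is analyzed by Loukas [9]. Our exponentially accurate construction combines known tools: component mode synthesis [3], Krylov reduction on subdomains [6], and polynomial smoothing of the prolongation [11]. Exponential accuracy with three-point stencils is known from the optimal grids of Druskin and Knizhnerman [5], and logarithmic support radii are familiar from numerical homogenization [10].

The closest lower bound known to us is that of Ye [13] for multiscale finite element spaces. It assumes a fixed support radius, a fixed number of basis functions per cell, and local dependence of the basis on the coefficients. We use a different error measure and make none of these assumptions. Our proof follows the pattern of a rigidity lemma followed by counting, as in the lower bounds for graph sketches in [2]. For rigidity of periodic operators with exactly equal spectral data, see [8]. We need a stable form of rigidity, which is proved here directly.

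Section 2 fixes the setting and relates the defect to the CGC error. Section 3 constructs coarse problems with a small defect. Section 4 proves the lower bound on the number of entries. The test problems of [1] are revisited in Section 5, and Section 6 concludes.

### 1.1. The two-grid CGC method

Let $f_t(\lambda)=t\varphi(-t\lambda)=\int_0^te^{-\tau\lambda}\,d\tau$. The solution of $y'=-Ay+g$, $y(0)=v$, is $y(t)=v+f_t(A)\bar g$ with $\bar g=g-Av$. The case $g=0$ gives the matrix exponential. With exact subproblem solvers, the two-grid method of [1] computes
$$
y_{\rm mg}(t)=v+f_t(A)(I-QQ^T)\bar g+Qf_t(\tilde A)Q^T\bar g. \tag{1.1}
$$
Its error is
$$
y(t)-y_{\rm mg}(t)=E_tQ^T\bar g,\qquad E_t=f_t(A)Q-Qf_t(\tilde A). \tag{1.2}
$$

## 2. Problem setting and preliminaries

We use the periodic grid $\mathbb Z_R^d$, $R\ge3$, with $N=R^d$ nodes and mesh size $h=1/R$. Distances on the grid and lengths $|k|$ of vectors in $\mathbb R^d$ are taken in the maximum norm. The Euclidean and spectral norms are denoted by $\|\cdot\|$.

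Let $\mathcal S$ be the space of real symmetric matrices with the $(2d+1)$-point stencil, so that $\dim\mathcal S=(d+1)N$. For a symmetric matrix $B$, let $s(B)$ be the number of nonzero entries on and above the diagonal. Let $\Delta\in\mathcal S$ be the negative discrete Laplacian, with entries $2d$ and $-1$. Matrices are thus scaled by $h^2$, and $t=1$ corresponds to physical time $h^2$.

Throughout, $A\in\mathcal S$ and $0\le A\le\beta I$ with $\beta=8d$. We write $\mathcal E(\Lambda)$ for the span of the eigenvectors of $A$ with eigenvalues at most $\Lambda$, and $\mathcal N(\Lambda)$ for its dimension.

We call $Q\in\mathbb R^{N\times n}$, $\tilde A\in\mathbb R^{n\times n}$ a *$\Lambda$-pair of radius $r$* for $A$ if:

- **(P1)** $\tilde A=\tilde A^T$, $0\le\tilde A\le\beta I$ and $\|Q\|\le1$;
- **(P2)** $\|u-QQ^Tu\|\le\frac12\|u\|$ for all $u\in\mathcal E(\Lambda)$;
- **(P3)** each column of $Q$ is supported within distance $r$ of some node, called its center.

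Condition (P2) says that the smooth part of the input is actually sent to the coarse grid. It implies $n\ge\mathcal N(\Lambda)$. Fixing $\Lambda$ corresponds to fixing the ratio of the two mesh sizes. No Galerkin relation between $A$ and $\tilde A$ is assumed.

### 2.1. The defect and the error

Bound (a) below is essentially that of [1]. The other two show that the defect cannot be avoided by a sharper error analysis.

**Lemma 2.1.** *Let (P1) hold and let $\epsilon=\|Q\tilde A-AQ\|$. With $C$ depending only on $d$:*

*(a) $\|E_t\|\le t^2\epsilon/2$ for $t\ge0$;*

*(b) $\epsilon\le C\sqrt N\,\|E_t\|$ for every $t\ge1$;*

*(c) $\epsilon^8\le C\max_{0\le t\le1}\|E_tQ^T\|$.*

*Proof.* Put $E=AQ-Q\tilde A$. Then $E_t'=-\int_0^te^{-(t-\tau)A}Ee^{-\tau\tilde A}d\tau$, which gives (a).

In eigenbases of $A$ and $\tilde A$, the entries of $E_t$ are those of $E$ multiplied by divided differences of $f_t$. For $t\ge1$ we have $|f_t'|\ge\int_0^1\tau e^{-\tau\beta}d\tau$ on $[0,\beta]$. Comparing Frobenius norms gives (b).

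For (c), let $G(t)=E_tQ^T$ and $g_0=\max_{[0,1]}\|G\|\le2$. We have $G''(0)=-EQ^T$ and $G'''(0)=(AE+E\tilde A)Q^T$. Hence
$$
EE^T=-G''(0)A-AG''(0)-G'''(0).
$$
Since $\|G^{(4)}\|\le2\beta^3$, finite differences with step $g_0^{1/4}/4$ give $\|G''(0)\|+\|G'''(0)\|\le Cg_0^{1/4}$. ∎

### 2.2. Symbols of banded matrices

We write $f\lesssim g$, or $f=O_*(g)$, if $\|f\|\le R^Cg$ for all sufficiently large $R$, with $C$ depending only on $d$. The threshold for $R$ may depend on the other fixed parameters.

Suppose that $B$ has bandwidth $\rho<R/2$, that is, $B_{xy}=0$ for $|x-y|>\rho$. Then $B$ acts on functions on $\mathbb Z^d$ by
$$
(Bu)(x)=\sum_{|z|\le\rho}B_{x,x+z}\,u(x+z).
$$
This extension respects transposition. It also respects products whenever the bandwidths add up to less than $R/2$.

Let $\Gamma=(2\pi/R)\mathbb Z^d$ modulo $2\pi$, and let $e_k(x)=e^{\mathrm ik\cdot x}$ for $k\in\mathbb R^d$. The waves $e_{k+\omega}$, $\omega\in\Gamma$, span a $B$-invariant space $\mathcal H_k$. They are orthonormal for $\langle u,v\rangle=N^{-1}\sum\bar uv$, where the sum is over one period. We have
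$$
Be_k=\sum_{\omega\in\Gamma}B_\omega(k)e_{k+\omega},\qquad
B_\omega(k)=\frac1N\sum_x\sum_{|z|\le\rho}B_{x,x+z}\,e^{-\mathrm i\omega\cdot x}e^{\mathrm ik\cdot z}.
$$
Each $B_\omega$ is a trigonometric polynomial of degree at most $\rho$ in each variable. We call $B_0$ the *mean symbol*, and denote by $\bar B$ the circulant with this symbol.

In the nodal basis, the entries of $B|_{\mathcal H_k}$ have the same moduli as those of $B$. Therefore
$$
|B_\omega(k)|\le\|B|_{\mathcal H_k}\|\le\sqrt N\|B\|,\qquad \|B\|\le N\max_\omega\sup|B_\omega|. \tag{2.1}
$$
The symbol of $\Delta$ is $a(k)=\sum_j(2-2\cos k_j)$, and
$$
[\Delta,B]_\omega(k)=(a(k+\omega)-a(k))B_\omega(k),\qquad
a(k+\omega)-a(k)=4\sum_j\sin\frac{\omega_j}2\,\sin\Big(k_j+\frac{\omega_j}2\Big). \tag{2.2}
$$

**Lemma 2.2.** *If $\rho+1<R/2$ and $\omega\ne0$, then $\sup|B_\omega|\le2R^3\sup|[\Delta,B]_\omega|$. In particular, $\|B-\bar B\|\lesssim\|[\Delta,B]\|$.*

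*Proof.* Choose $j$ with $|\sin(\omega_j/2)|\ge2/R$. Consider the segment of length $2/R$ in direction $j$ centered at a maximum point of $|B_\omega|$. By Bernstein's inequality, $|B_\omega|\ge\frac12\sup|B_\omega|$ on this segment.

The sine oscillates by at least $1-\cos(1/R)\ge1/(3R^2)$ on any interval of length $2/R$. Hence $|a(k+\omega)-a(k)|\ge4/(3R^3)$ somewhere on the segment. Now use (2.2) and (2.1). ∎

## 3. Coarse problems with a small defect

In this section $0<\Lambda<\mu<\beta$ and $0<\gamma<1$. The constants $C$ depend only on $d,\Lambda,\mu,\gamma$.

We cut the grid into boxes as follows. Given $\ell\ge2$ with $R\ge2\ell$, choose cut points in $\mathbb Z_R$ whose consecutive distances lie in $[\ell,2\ell]$. Let $\Sigma$ be the set of nodes having at least one coordinate at a cut point. Then $|\Sigma|\le dN/\ell$.

The remaining nodes form mutually uncoupled boxes $b$, and each node of $\Sigma$ is adjacent to at most two boxes. Let $A_b$ be the principal submatrix of $A$ on $b$, and let $\mathcal L_b$ be the span of its eigenvectors with eigenvalues at most $\mu$. By Cauchy interlacing,
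$$
\sum_b\dim\mathcal L_b\le\mathcal N(\mu). \tag{3.1}
$$

### 3.1. An exponentially small defect

**Proposition 3.1.** *For every $A$ and $0<\epsilon\le\frac12$ there is a $\Lambda$-pair of radius at most $C\log(1/\epsilon)$ such that*
$$
n\le\mathcal N(\mu)+\gamma N,\qquad \|Q\tilde A-AQ\|\le\epsilon,\qquad \|(I-QQ^T)|_{\mathcal E(\Lambda)}\|\le\epsilon .
$$
*If $d=1$, then in addition $s(\tilde A)\le3n$.*

*Proof.* Let $m$ be an integer to be chosen, and let $\ell=\lceil(2m+1)d/\gamma\rceil$. If $R<2\ell$, take for $Q$ an orthonormal eigenbasis of $\mathcal E(\mu)$, and let $\tilde A=Q^TAQ$.

Otherwise, let $B_b$ be the block of $A$ with rows in $b$ and columns in $\Sigma$. Put
$$
\mathcal V_b=\mathcal L_b+\sum_{j<m}\operatorname{range}(A_b^jB_b),\qquad \mathcal V=\mathbb R^\Sigma\oplus\bigoplus_b\mathcal V_b .
$$
By (3.1), $n=\dim\mathcal V\le\mathcal N(\mu)+(2m+1)|\Sigma|\le\mathcal N(\mu)+\gamma N$.

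Let the columns of $U$ be the unit vectors of $\Sigma$ together with orthonormal Ritz vectors of $A_b$ in each $\mathcal V_b$. Set $P=UU^T$ and $\tilde A=U^TAU$. For $d=1$, each Ritz vector is coupled only to the two ends of its box, so $s(\tilde A)\le3n$.

Put $\Lambda'=(\Lambda+\mu)/2$, and let $\Pi$ be the orthogonal projector onto $\mathcal E(\Lambda')$. Let $P_\Sigma$ and $P_H$ be the orthogonal projectors onto $\mathbb R^\Sigma$ and $\bigoplus_b(\mathbb R^b\ominus\mathcal L_b)$. Define
$$
F=\Big(\beta I-\bigoplus_bA_b\Big)P_H,\qquad B=P_HAP_\Sigma,
$$
and let $T$ equal $(\beta I-A)^{-1}$ on $\mathcal E(\Lambda')$ and zero on its orthogonal complement. From $P_H(\beta I-A)=FP_H-B$ we obtain $P_H\Pi=F(P_H\Pi)T-BT$. Iterating gives
$$
P_H\Pi=F^mP_H\Pi T^m-\sum_{j<m}F^jBT^{j+1}.
$$
The ranges of $I-P_H$ and of $F^jB$, $j<m$, lie in $\mathcal V$. Hence
$$
\|(I-P)\Pi\|\le\rho^m,\qquad \rho=\frac{\beta-\mu}{\beta-\Lambda'}<1.
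$$

Let $\chi(\lambda)$ be the probability that a binomial variable with parameters $m$ and $\lambda/\beta$ is at most $m(\Lambda+\Lambda')/(2\beta)$. This is a polynomial of degree at most $m$, with values in $[0,1]$ on $[0,\beta]$. By Hoeffding's inequality, $\chi\ge1-\delta$ on $[0,\Lambda]$ and $\chi\le\delta$ on $[\Lambda',\beta]$, where $\delta=\exp(-m(\Lambda'-\Lambda)^2/(2\beta^2))$. Thus $\|\chi(A)(I-P)\|\le\rho^m+\delta$.

Set $Q=\chi(A)U$. It has radius at most $\ell+m$, and
$$
AQ-Q\tilde A=\chi(A)(I-P)AU,\qquad QQ^T=\chi(A)^2-\chi(A)(I-P)\chi(A).
$$
It remains to take the least $m$ with $\beta(\rho^m+3\delta)\le\epsilon$. ∎

**Note 1.** With this pair the fine grid part of (1.1) is inexpensive. Expand $f_t(\lambda)=\sum_jc_j(1-\lambda/\beta)^j$, where
$$
c_j=\int_0^te^{-\tau\beta}\frac{(\tau\beta)^j}{j!}\,d\tau\in[0,1/\beta].
$$
After $m$ terms the remainder lies between $0$ and $\min\{t,(1-\lambda/\beta)^m/\lambda\}$. If this truncation is used on the fine grid, the total error is at most
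$$
\big(t^2\epsilon/2+t\epsilon+\Lambda^{-1}(1-\Lambda/\beta)^m\big)\|\bar g\|.
$$

### 3.2. A diagonal coarse matrix

If an algebraic rate is acceptable, the coarse matrix can be diagonal in every dimension. We use the standard localization by a quadratic partition of unity [4, Section 3.1].

**Proposition 3.2.** *For every $A$ and $r\ge C$ there is a $\Lambda$-pair of radius $r$ with diagonal $\tilde A$, $n\le\mathcal N(\mu)+\gamma N$ and $\|Q\tilde A-AQ\|\le C/r$.*

*Proof.* Let $\ell=\lfloor r/2\rfloor$. For $R<4\ell$, use eigenvectors as above. Otherwise, enlarge each box $b$ by $w+1$ layers to a box $b^+$. Here $w\ge\ell/C$ is chosen so small that $2w+2\le\ell$ and $\sum_b|b^+\setminus b|\le\gamma N$.

Take products of sine and cosine ramps of width $2w$ centered at the cut points. They give functions $\theta_b$ with $\sum_b\theta_b^2=1$ and Lipschitz constants at most $C/w$, supported in the interior of $b^+$. The map $\mathcal Ju=(\theta_bu|_{b^+})_b$ is an isometry. For $\hat A=\bigoplus_bA_{b^+}$, the components of $\hat A\mathcal J-\mathcal JA$ are the commutators $[A,\theta_b]$. Hence $\|\hat A\mathcal J-\mathcal JA\|\le C/w$.

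Let $\Phi$ consist of the orthonormal eigenvectors of the blocks $A_{b^+}$ with eigenvalues at most $\mu$. Set $Q=\mathcal J^T\Phi$ and $\tilde A=\Phi^T\hat A\Phi$. Interlacing and (3.1) give the bound on $n$. The identity $AQ-Q\tilde A=(A\mathcal J^T-\mathcal J^T\hat A)\Phi$ gives the bound on the defect.

Finally, $Y=(I-\Phi\Phi^T)\mathcal J|_{\mathcal E(\Lambda)}$ satisfies $\mu\|Y\|\le\|\hat AY\|\le\Lambda\|Y\|+C/w$. Since $u-QQ^Tu=\mathcal J^TYu$ on $\mathcal E(\Lambda)$, condition (P2) holds for large $r$. ∎

### 3.3. Exponential decay cannot be improved

**Proposition 3.3.** *Let $A=\Delta$ and $0<\nu<1$. Every $\Lambda$-pair with $n\le\nu N$ and radius $r\le(1-\nu)R/(8d)$ satisfies $2^{-dR}\lesssim\|Q\tilde A-AQ\|$.*

*Proof.* Denote the defect by $\epsilon$. The matrix $M=QQ^T$ has bandwidth at most $2r$, and $\|[\Delta,M]\|\le2\epsilon$. By Lemma 2.2, $\|M-\bar M\|\lesssim\epsilon$. Since $\operatorname{rank}M\le\nu N$, Weyl's inequality gives $|M_0(k)|\lesssim\epsilon$ at no fewer than $(1-\nu)N>4rdR^{d-1}$ points of $\Gamma$. On the other hand, $M_0(0)\ge\frac12$ by (P2).

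It therefore suffices to prove the following. If a trigonometric polynomial of degree $2r$ in each variable is bounded by $\tau$ at more than $4rdR^{d-1}$ points of $\Gamma$, then it is bounded by $2^{dR}\tau$ everywhere.

For $d=1$, interpolate at $4r+1$ of these points. The distances from an $R$th root of unity to all the others have product $R$, and each is at most $2$. So every fundamental polynomial is bounded by $2^{R-1}/R$ on the circle, and the Lebesgue constant is at most $2^R$.

For $d>1$, more than $4r(d-1)R^{d-2}$ grid lines in the last direction contain more than $4r$ of the points. On these lines the polynomial is bounded by $2^R\tau$. Induction on $d$, for each fixed real $k_d$, completes the proof. ∎

## 4. Sparsity of the coarse matrix in two and more dimensions

**Proposition 4.1.** *Let $d\ge2$, $\Lambda>0$ and $0<\nu<1$. There are positive constants $c,p,R_0$, depending only on $d,\Lambda,\nu$, with the following property. For every $R\ge R_0$ there is a ball $\mathcal B\subset\mathcal S$, consisting of matrices with $\Delta\le A\le\Delta+R^{-1}I$, such that the matrices $A\in\mathcal B$ which have a $\Lambda$-pair with*
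$$
n\le N,\qquad r\le cR,\qquad \|Q\tilde A-AQ\|\le R^{-p},\qquad s(\tilde A)\le\nu(d+1)N \tag{4.1}
$$
*are contained in a set of volume at most $R^{-N}\operatorname{vol}\mathcal B$.*

Every matrix in $\mathcal B$ has $s(A)=(d+1)N$, so the bound $\nu<1$ cannot be relaxed. The proposition does not count the entries of $Q$, and it does not restrict the positions of the entries of $\tilde A$.

The center of $\mathcal B$ will be the Laplacian plus a weak oscillatory potential. This potential adds small high-frequency components to the smooth eigenvectors. Through them, the high-frequency part of a further perturbation becomes visible in the low spectrum.

### 4.1. Recovering a perturbation from smooth waves

For a finite set $\Xi=-\Xi\subset\Gamma\setminus\{0\}$, a matrix $X\in\mathcal S$, and $k,k'$ with $k-k'\in\Gamma$, put
$$
\psi_k=\sum_{\xi\in\Xi}\frac{e_{k+\xi}}{a(k)-a(k+\xi)},\qquad
F_X(k,k')=\langle\psi_k,Xe_{k'}\rangle+\langle e_k,X\psi_{k'}\rangle .
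$$

**Lemma 4.2.** *Let $d\ge2$ and $0<\delta\le\gamma<1$. There are an integer $J$ and a constant $c_0>0$ such that for all large $R$ one can find*

- *a set $\Xi$ as above with $|\Xi|\le J$,*
- *a set $\Omega\subset\Gamma$ with $|\Omega|\ge(1-\gamma)N$,*
- *for each $\omega\in\Omega$, a list of $J$ couples $(k,k')$ of vectors in $\mathbb R^d$,*

*with the following properties:*

*(a) every couple satisfies $|k'|\le\delta$, $a(k)=a(k')$ and $k-k'\in\Gamma\setminus\Omega$;*

*(b) for every couple and every $\xi\in\Xi$, both $|a(k+\xi)-a(k)|$ and $|a(k'+\xi)-a(k')|$ are at least $c_0$;*

*(c) for every $X\in\mathcal S$ and $\omega\in\Omega$, some couple attached to $\omega$ satisfies $|F_X(k,k')|\ge c_0\sup|X_\omega|$.*

*Proof.* **Step 1: a formula for $F_X$.** Since $X$ is symmetric and has the nearest-neighbor stencil, for each real representative of $\omega$ we have $X_\omega(k)=L_\omega(k+\omega/2)$, where
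$$
L_\omega(\vartheta)=z_0+\sum_{j=1}^dz_j\cos\vartheta_j
$$
with complex coefficients depending on $X$ and $\omega$. Write $k=\kappa+\zeta/2$ and $k'=\kappa-\zeta/2$. Then
$$
F_X=-\sum_{\xi\in\Xi}\sum_\pm\frac{L_{\zeta\pm\xi}(\kappa+\xi/2)}{m_\xi^\pm(\kappa)},\qquad
m_\xi^\pm(\kappa)=4\sum_j\sin\frac{\xi_j}2\,\sin\Big(\kappa_j+\frac{\xi_j\pm\zeta_j}2\Big). \tag{4.2}
$$
The condition $a(k)=a(k')$ becomes
$$
\sum_j\sin(\zeta_j/2)\sin\kappa_j=0. \tag{4.3}
$$

Until Step 4 we regard $\zeta$ and $\Xi=\{\pm\xi^1,\dots,\pm\xi^S\}$ as real parameters. We regard the $J=2S(d+1)$ coefficients of the forms $L_{\zeta+\xi}$, $\xi\in\Xi$, as a free vector $\mathbf z\in\mathbb C^J$. Let $\Psi$ be the expression (4.2) multiplied by the product of all its denominators. It is a trigonometric polynomial in $\kappa$, linear in $\mathbf z$ and analytic in the parameters.

We restrict $\zeta$ to the connected open set
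$$
\mathcal K=\Big\{\zeta:\ |\zeta|<\delta,\ \ \sum_{j<d}|\sin(\zeta_j/2)|<\sin(\zeta_d/2)\Big\}.
$$
For such $\zeta$, equation (4.3) reads $\sin\kappa_d=\sigma(\kappa_1,\dots,\kappa_{d-1})$ with $|\sigma|<1$. Its solution set consists of two sheets, $\kappa_d=\arcsin\sigma$ and $\kappa_d=\pi-\arcsin\sigma$.

Fix $S$ so large that $\mathcal K+\Xi$ covers $\mathbb R^d/2\pi\mathbb Z^d$ for all $(\xi^1,\dots,\xi^S)$ in some nonempty open set.

**Step 2: injectivity for special parameters.** Let $\zeta=(0,\dots,0,\zeta_d)$, so that the sheets are $\kappa_d=0$ and $\kappa_d=\pi$. Fix a sheet, and view the functions $e^{\mathrm i\kappa_1}m_\xi^\pm$ as quadratic polynomials in $e^{\mathrm i\kappa_1}$. We claim that, for almost all values of $\Xi,\zeta_d,\kappa_2,\dots,\kappa_{d-1}$, each has two distinct nonzero roots and no two of them have a common root.

The discriminants and resultants are analytic in these variables, so it suffices to check that none vanishes identically. If all components of the vectors $\xi$ except the first are zero, the roots are $\pm e^{-\mathrm i\xi_1/2}$. They are simple and, for generic first components, different for different $\xi$. For one and the same $\xi$, the difference
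$$
m_\xi^+-m_\xi^-=4\cos\kappa_d\,\sin\xi_d\,\sin(\zeta_d/2)
$$
is generically a nonzero constant on the sheet. This proves the claim.

Fix $\Xi$ and $\zeta_d$ with $\sin\xi_d\ne0$ for all $\xi\in\Xi$, such that the claim holds on both sheets for almost all $\kappa_2,\dots,\kappa_{d-1}$. Suppose that $\Psi$ vanishes on both sheets. Then it also vanishes for complex $\kappa_1$. Hence $L_{\zeta+\xi}(\kappa+\xi/2)=0$ at both roots of $m_\xi^+$.

At these two roots, $\cos(\kappa_1+\xi_1/2)$ takes opposite nonzero values. The coefficients of $L_{\zeta+\xi}$ therefore satisfy
$$
z_1=0,\qquad z_0+\sum_{j\ge2}z_j\cos(\kappa_j+\xi_j/2)=0 .
$$
Comparing the two sheets gives $z_d=0$. Varying $\kappa_2,\dots,\kappa_{d-1}$, if there are any, shows that the other coefficients vanish too. Thus $\mathbf z=0$.

**Step 3: injectivity near $\kappa=0$ for generic parameters.** By Step 2, there are $J$ points on the sheets at which the values of $\Psi$ determine $\mathbf z$. Keep the first $d-1$ coordinates and the sheet of each point fixed, and let the parameters vary. The corresponding $J\times J$ determinant is real analytic on $\mathcal K\times\mathbb R^{dS}$ and is not identically zero.

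By Fubini's theorem we can fix $\Xi^0$ such that this determinant is nonzero for almost every $\zeta\in\mathcal K$. We may also require that $\mathcal K+\Xi^0$ covers the torus, and that the elements of $\Xi^0$ are distinct and nonzero modulo $2\pi$. For almost every $\zeta$ we have, in addition, $\zeta_1\ne0$ and
$$
m_\xi^\pm(0)=a(\xi\pm\zeta/2)-a(\zeta/2)\ne0\quad\text{for all }\xi\in\Xi^0.
$$
Indeed, these functions are analytic in $\zeta$ and nonzero at $\zeta=0$.

Take such a $\zeta$, and suppose that $\Psi$ vanishes on (4.3) in a neighborhood of $\kappa=0$. On (4.3) we can write $\Psi=\Psi_0+\Psi_1\cos\kappa_d$, with trigonometric polynomials $\Psi_0,\Psi_1$ in $\kappa_1,\dots,\kappa_{d-1}$. It follows that $\Psi_0^2=\Psi_1^2(1-\sigma^2)$ identically.

Fix real $\kappa_2,\dots,\kappa_{d-1}$. Since $\zeta_1\ne0$, the function $1-\sigma^2$ has a complex zero $\kappa_1$. This zero is simple, because $|\sigma|<1$ for real arguments forces $|\sin\kappa_1|>1$ there. Comparing orders of vanishing gives $\Psi_0=\Psi_1=0$. So $\Psi$ vanishes on both sheets, and $\mathbf z=0$.

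Consequently, for almost every $\zeta\in\mathcal K$ there are $J$ points of (4.3) with $|\kappa|<\delta/2$ at which all denominators are nonzero and the values of (4.2) determine $\mathbf z$. This property persists under small changes of $\zeta$ and $\Xi$, after adjusting $\kappa_d$. The lower bounds on the denominators and on the smallest singular value of the $J\times J$ system are locally uniform. Let $\mathcal K'$ be the open set of full measure in $\mathcal K$ on which the property holds for $\Xi^0$.

**Step 4: passage to the grid.** The set $(\mathcal K'+\Xi^0)\setminus\{|\omega|\le\delta\}$ is open in the torus and has relative measure greater than $1-\gamma$. Choose in it a finite union $O$ of closed cubes that still has relative measure greater than $1-\gamma$, and set $\Omega=O\cap\Gamma$. Then $|\Omega|\ge(1-\gamma)N$ for large $R$.

There is a compact set $\mathcal K''\subset\mathcal K'$ with $O\subset\mathcal K''+\Xi^0$. Obtain $\Xi$ by rounding $\Xi^0$ symmetrically to $(2\pi/R)\mathbb Z^d$. Each $\omega\in\Omega$ is then of the form $\zeta+\xi$, where $\xi\in\Xi$ and $\zeta\in\Gamma$ is within $\pi/R$ of $\mathcal K''$. Attach to $\omega$ the $J$ couples given by Step 3 for this $\zeta$.

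Since $|\zeta|<\delta$, property (a) holds. Properties (b) and (c) hold with a uniform $c_0$, by compactness of $\mathcal K''$. ∎

### 4.2. A rigidity estimate

Take $\Xi$ and $\Omega$ from Lemma 4.2. Let $V$ be the real diagonal matrix with entries $\sum_{\xi\in\Xi}e^{\mathrm i\xi\cdot x}$. For $\eta=R^{-q}$ define
$$
A_X=\Delta+(J+1)\eta I+\eta V+X,\qquad X\in\mathcal S,\quad\|X\|\le\eta^2. \tag{4.4}
$$
The next lemma shows that such a matrix is determined by any matrix with which it is locally intertwined, together with a small amount of further data.

**Lemma 4.3.** *Let $q$ exceed a suitable constant depending only on $d$, let $R$ be large, and let $0<\epsilon\le\eta^2$. Let $X,X',Y$ be as in (4.4), and let $\Omega'\subset\Omega$. Let $W,W'$ have norm at most one, bandwidth at most $R/4$, and mean symbols $w,w'$. Suppose that:*

*(i) $\|A_XW-WA_Y\|\le N^2\epsilon$ and $\|A_{X'}W'-W'A_Y\|\le N^2\epsilon$;*

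*(ii) $\sup|w-w'|\le N^2\epsilon$;*

*(iii) $|w'(k')|\ge\eta^{1/2}$ for every couple attached to an element of $\Omega'$;*

*(iv) $\sup|(X'-X)_\omega|\le N^2\epsilon$ for $\omega\notin\Omega'$.*

*Then $\|X'-X\|<\epsilon/\eta^2$.*

*Proof.* The shift $(J+1)\eta I$ cancels in (i), so we omit it. Put $Z=X'-X$ and $D=W-W'$. By (i),
$$
A_XD-DA_Y=ZW'+O_*(\epsilon). \tag{4.5}
$$
Thus $\|[\Delta,D]\|\lesssim\eta\|D\|+\|Z\|+\epsilon$. By Lemma 2.2 and (ii), the same bound holds for $\|D\|$. For large $q$ the first term can be absorbed, and
$$
\|D\|\lesssim\|Z\|+\epsilon. \tag{4.6}
$$

Fix a couple $(k,k')$ attached to an element of $\Omega'$. We work in $\mathcal H_k=\mathcal H_{k'}$, using (2.1). Put $\lambda=a(k)=a(k')$ and $u_k=e_k+\eta\psi_k$, and define $u_{k'}$ likewise. These vectors are bounded by Lemma 4.2(b). Since $(\Delta-\lambda)\psi_k=-Ve_k$, and similarly for $k'$,
$$
(A_X-\lambda)u_k=O_*(\eta^2),\qquad (A_Y-\lambda)u_{k'}=O_*(\eta^2). \tag{4.7}
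$$

Next we show that
$$
W'u_{k'}=w'(k')u_{k'}+O_*(\eta^2). \tag{4.8}
$$
By (i), $[\Delta,W']=-\eta[V,W']+O_*(\eta^2)$. Lemma 2.2 gives $W'=\bar W'+O_*(\eta)$, and therefore
$$
[\Delta,W']=-\eta[V,\bar W']+O_*(\eta^2).
$$
The component of $[V,\bar W']$ at $\omega$ equals $w'(\cdot)-w'(\cdot+\omega)$ for $\omega\in\Xi$, and is zero otherwise. Applying Lemma 2.2 again gives $W'_\omega=O_*(\eta^2)$ for $\omega\notin\Xi\cup\{0\}$. For $\xi\in\Xi$, formula (2.2) and Lemma 4.2(b) give
$$
W'_\xi(k')=\eta\,\frac{w'(k')-w'(k'+\xi)}{a(k')-a(k'+\xi)}+O_*(\eta^2).
$$
Substitute this into $W'u_{k'}=W'e_{k'}+\eta\bar W'\psi_{k'}+O_*(\eta^2)$. The terms containing $w'(k'+\xi)$ cancel, and (4.8) follows.

Now apply (4.5) to $u_{k'}$ and take the inner product with $u_k$. By (4.7) and the symmetry of $A_X$, the left side is $O_*(\eta^2\|D\|)$. With (4.6) and (4.8) we obtain
$$
|w'(k')|\,|\langle u_k,Zu_{k'}\rangle|\lesssim\eta^2\|Z\|+\epsilon .
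$$
Furthermore,
$$
\langle u_k,Zu_{k'}\rangle=Z_{k-k'}(k')+\eta F_Z(k,k')+O_*(\eta^2\|Z\|).
$$
The first term on the right is $O_*(\epsilon)$ by (iv), because $k-k'\notin\Omega$. Using (iii), we conclude that
$$
|F_Z(k,k')|\lesssim\eta^{1/2}\|Z\|+\eta^{-3/2}\epsilon .
$$

By Lemma 4.2(c), this bound holds for $\sup|Z_\omega|$ whenever $\omega\in\Omega'$. By (iv), it holds for the other $\omega$ as well. By (2.1), it then holds for $\|Z\|$. For large $q$ we get $\|Z\|\lesssim\eta^{-3/2}\epsilon$, and hence $\|Z\|<\epsilon/\eta^2$. ∎

### 4.3. Proof of Proposition 4.1

Put $\gamma=(1-\nu)/6$, $c=\gamma/(100d)$ and $r=\lfloor cR\rfloor$. Choose $\delta\le\gamma$ with $4d\delta^2\le\Lambda/200$, and apply Lemma 4.2. Choose $q\ge\max\{2,(d+1)J/\gamma\}$ large enough for Lemma 4.3. Let $\epsilon=R^{-p}$, where $p\ge2q$ will be fixed at the end. The constants in $R^{O(N)}$ below do not depend on $p$.

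The matrices (4.4) form a ball $\mathcal B$ of radius $\eta^2$. For large $R$ they satisfy $\Delta\le A_X\le\Delta+R^{-1}I$.

Let $\mathcal G$ be the set of $X$ for which $A_X$ has a pair $(Q_X,\tilde A_X)$ satisfying (4.1). Let $\mathcal C$ be a maximal subset of $\mathcal G$ with mutual distances at least $\epsilon/\eta^2$. We may assume that it is nonempty. We bound $|\mathcal C|$ by passing to subsets three times.

**Step 1: a common coarse matrix.** For each $X\in\mathcal C$, record $n$, the centers of the columns of $Q_X$, and the sparsity pattern of $\tilde A_X$. Record also the entries of $\tilde A_X$, rounded to multiples of $\epsilon$. There are at most $R^{O(N)}\epsilon^{-\nu(d+1)N}$ possible records. Let $\mathcal C_1$ be a largest subset of $\mathcal C$ with a common record.

For $X,Y\in\mathcal C_1$, the matrix $W_{XY}=Q_XQ_Y^T$ has norm at most one and bandwidth at most $2r$. Moreover,
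$$
\|A_XW_{XY}-W_{XY}A_Y\|\le2\epsilon+\|\tilde A_X-\tilde A_Y\|\le(N+2)\epsilon. \tag{4.9}
$$

**Step 2: choice of a reference matrix.** Two prolongations may use different parts of the same coarse matrix, so $W_{XY}$ could be zero. We show that a suitable $Y$ avoids this for enough matrices $X$.

If $x_j$ denotes the center of column $j$, the mean symbol of $W_{XY}$ is
$$
w_{XY}(k)=\frac1N\sum_{j=1}^n\overline{\hat Q_{X,j}(k)}\,\hat Q_{Y,j}(k),\qquad
\hat Q_{X,j}(k)=\sum_{|z|\le r}(Q_X)_{x_j+z,\,j}\,e^{\mathrm ik\cdot z}.
$$
For each fixed $k$, the matrix $(w_{XY}(k))_{X,Y\in\mathcal C_1}$ is thus positive semidefinite and has rank at most $N$.

On $\Gamma$ we have $|w_{XY}|\le1$. By Bernstein's inequality, $w_{XY}(k)$ differs from its value at the nearest point of $\Gamma$ by at most $(2\pi dr/R)\sup|w_{XY}|$, and $2\pi dr/R<0.063$. Hence $|w_{XY}|\le2$ everywhere, and the difference is at most $0.07$.

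If $k\in\Gamma$ and $|k|\le2\delta$, then $\langle e_k,A_Xe_k\rangle\le\Lambda/100$ for large $R$. So the component of $e_k$ orthogonal to $\mathcal E(\Lambda)$ has norm at most $0.1$, and (P2) gives $w_{XX}(k)\ge0.4$. It follows that $w_{XX}(k')\ge\frac14$ for all real $k'$ with $|k'|\le\delta$.

Let $k'_1,\dots,k'_M$, where $M\le JN$, be the second components of all the couples. Put
$$
K_{XY}=\prod_{i=1}^Mw_{XY}(k'_i).
$$
The matrix $K$ is a Hadamard product of Gram matrices, so it is positive semidefinite of rank at most $N^M$. Also $K_{XX}\ge4^{-M}$ and $|K_{XY}|\le2^M$. As in Welch's bound [12],
$$
\sum_{X,Y}|K_{XY}|^2\ge\frac{(\operatorname{tr}K)^2}{\operatorname{rank}K}\ge|\mathcal C_1|^2(16N)^{-M}.
$$
Choose $Y$ for which the mean of $|K_{XY}|^2$ over $X$ is at least $(16N)^{-M}$. Then the set
$$
\mathcal C_2=\{X\in\mathcal C_1:\ |K_{XY}|^2\ge\tfrac12(16N)^{-M}\}
$$
has at least $\frac12(64N)^{-M}|\mathcal C_1|\ge R^{-O(N)}|\mathcal C_1|$ elements.

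Let $X\in\mathcal C_2$, and suppose that $|w_{XY}(k'_i)|<\eta^{1/2}$ for $b$ indices $i$. Then $\eta^b4^M\ge\frac12(16N)^{-M}$. For large $R$ this gives $R^{qb}\le R^{(d+1)JN}$, so $b\le\gamma N$. Remove from $\Omega$ the frequencies to which these couples are attached. The remaining set $\Omega'_X$ satisfies $|\Gamma\setminus\Omega'_X|\le2\gamma N$.

**Step 3: the remaining data.** For each $X\in\mathcal C_2$, record the set $\Omega'_X$ and the following real numbers, rounded to multiples of $\epsilon$:

- the coefficients of $w_{XY}$, of which there are at most $(4r+1)^d\le\gamma N$;
- the real and imaginary parts of the $d+1$ coefficients of $X_\omega$, for each $\omega\notin\Omega'_X$.

These numbers are bounded, and there are at most $5\gamma(d+1)N$ of them. So there are at most $R^{O(N)}\epsilon^{-5\gamma(d+1)N}$ possible records.

Suppose that $X$ and $X'$ have the same record. By (4.9) and Step 2, all the assumptions of Lemma 4.3 hold with $W=W_{XY}$, $W'=W_{X'Y}$ and $\Omega'=\Omega'_X$. Hence $\|X-X'\|<\epsilon/\eta^2$, and so $X=X'$.

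Combining the three steps, we obtain
$$
|\mathcal C|\le R^{O(N)}\epsilon^{-(\nu+5\gamma)(d+1)N}=R^{O(N)}\epsilon^{-(1-\gamma)(d+1)N}.
$$
By maximality, the balls of radius $\epsilon/\eta^2$ centered at the points of $\mathcal C$ cover $\mathcal G$. Their total volume, divided by $\operatorname{vol}\mathcal B$, is at most
$$
|\mathcal C|\,(\epsilon/\eta^4)^{(d+1)N}\le R^{O(N)}\epsilon^{\gamma(d+1)N}.
$$
This is at most $R^{-N}$ once $p$ is large enough. ∎

**Note 2.** By Lemma 2.1, the obstruction carries over to the error (1.2). Take $A\in\mathcal B$ outside the exceptional set, and any $\Lambda$-pair with $n\le N$, $r\le cR$ and $s(\tilde A)\le\nu(d+1)N$. For large $R$,
$$
\|E_t\|\ge R^{-p-d}\quad\text{for every }t\ge1,\qquad \max_{0\le t\le1}\|E_tQ^T\|\ge R^{-8p-1}.
$$
If $Q$ has full column rank, the first bound gives $\|E_tQ^T\|\ge\sigma_{\min}(Q)R^{-p-d}$ at every single time $t\ge1$.

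### 4.4. The best attainable defect

Fix $\nu$ and $\Lambda$. Let $\epsilon_{\rm u}(r)$ be the infimum of all $\epsilon$ with the following property: for every $R\ge r$, every $A\in\mathcal S$ with $\frac12\Delta\le A\le\beta I$ has a $\Lambda$-pair of radius $r$ with $n\le\nu N$ and defect at most $\epsilon$. Define $\epsilon_{\rm e}(r)$ in the same way, with the additional requirement $s(\tilde A)\le\nu(d+1)N$.

**Corollary 4.4.** *Let $0<\nu<1$ and $0<\Lambda<(\nu/6)^2$. There are positive constants $c_1,C_1$, depending only on $d,\nu,\Lambda$, such that for all large $r$*
$$
\begin{aligned}
e^{-C_1r}&\le\epsilon_{\rm u}(r)\le e^{-c_1r}&&\text{for all }d,\\
e^{-C_1r}&\le\epsilon_{\rm e}(r)\le e^{-c_1r}&&\text{for }d=1,\\
r^{-C_1}&\le\epsilon_{\rm e}(r)\le C_1/r&&\text{for }d\ge2.
\end{aligned}
$$

*Proof.* We have $A\ge\frac12\Delta$, and $a(k)\ge4|k|^2/\pi^2$ for $|k|\le\pi$. Hence $\mathcal N(2\Lambda)\le(1+R\sqrt\Lambda)^d\le\nu N/6$ for large $R$. The upper bounds follow from Propositions 3.1 and 3.2 with $\mu=2\Lambda$ and $\gamma=\nu/6$. The lower bounds follow from Propositions 3.3 and 4.1, with $R$ a sufficiently large fixed multiple of $r$. ∎

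## 5. Model problems

The method in [1] is tested on the 1D and 3D heat equations with constant coefficients. We consider what the results above imply for these problems; no numerical experiments are reported.

For the 1D problem, and equally with variable coefficients, Proposition 3.1 and Note 1 remove the accuracy restriction. The coarse matrix has at most three stored entries per unknown, and the radius of $Q$ grows logarithmically with the required accuracy.

The 3D problem is separable: $A$ is the Kronecker sum of one-dimensional matrices $A_j$. Apply Proposition 3.1 to each $A_j$, with $\epsilon\le1/(2d)$. Let $Q=\bigotimes_jQ_j$, and let $\tilde A$ be the Kronecker sum of the $\tilde A_j$. The space $\mathcal E(\Lambda)$ is contained in the tensor product of the corresponding one-dimensional spaces. So this is a $\Lambda$-pair, with defect at most $d\epsilon$ and $s(\tilde A)\le(2d+1)n$.

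Thus both test problems admit sparse, exponentially accurate coarse matrices. Proposition 4.1 shows that for $d\ge2$ this is lost under small nonseparable perturbations of the coefficients.

## 6. Conclusions

For symmetric nearest-neighbor elliptic matrices and a fixed retained spectral interval, a small number of coarse unknowns does not limit the accuracy of CGC, but a small number of coarse entries can. The number of unknowns can be brought close to the number of retained eigenvalues, with a defect exponentially small in the radius of the prolongation. In one dimension the coarse matrix can remain sparse as well. In two and more dimensions, any fixed relative saving in entries restricts the worst-case defect to algebraic decay.

Several questions remain open. The exponent $p$ in our proof is large and depends on $\Lambda$ and $\nu$. The lower bound is therefore asymptotic and says little about moderate tolerances, and we have not determined the exact algebraic rate. We have also kept $\Lambda$ fixed. It would be useful to know how fast $\Lambda$ must decrease with the tolerance before entries can be saved again, since a smaller $\Lambda$ increases the fine grid work in Note 1. Finally, nonsymmetric fine and coarse matrices are not covered.
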